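\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=3.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}[1]{\operatorname{var}(#1)}
\newcommand{\dif}[1]{\,\mathrm{d}#1}

\title{A short proof of the expected path length bound\\ on random manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Lengths on a random manifold are commonly computed in the expected
  metric. Eklund and Hauberg showed that this overestimates expected
  length by a relative error of at most $A^2/(8nb^4)$ when the ambient
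  dimension $n$ is large; here $A$ controls the fluctuation of the
  squared speed and $b$ is a lower bound for the root mean square
  speed. We derive their bound, with the same constant, by completing
  a square and applying Markov's inequality. The proof involves no
  expansion of the square root, needs only fourth moments, and says
  how large $n$ has to be.
\end{abstract}

\section{Introduction} \label{sec:intro}

A \emph{generative model} maps a latent space into a data space
$\RR^n$, and a latent curve can be measured by the length of its
image. When the map is random, so is this length. A practical way out
is to average the induced Riemannian metric and measure curves in the
resulting \emph{expected metric} \cite{THVL14, AHH18}. Eklund and
Hauberg \cite[Proposition~4.6]{EH19} justified this for maps with
independent components: the length $L_n$ of a curve in the expected
metric and its expected length $l_n$ satisfy
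\begin{align*}
  0 \leq \frac{L_n-l_n}{L_n} \leq \frac{A^2}{8nb^4}
\end{align*}
for large $n$, with constants $A$ and $b$ that are recalled in
Sec.~\ref{sec:curves}. Pouplin et al.\ \cite{PEEH22} later described
expected length by a Finsler metric and, for Gaussian processes,
compared that metric with the expected one. Behind such results lies a
comparison between the mean $\EE(w)$ of a random speed $w$ and its
root mean square $m=\sqrt{\EE(w^2)}$. Two kinds of argument have been
used for this.

\textbf{Taylor expansions} produce the constant $1/8$. The proof in
\cite{EH19} expands the square root to third order, bounds the
remainder by factoring polynomials of degree six and eight, and
estimates the third and fourth central moments of $w^2$. The result is
an asymptotic formula for $\EE(w)$, which must then be applied
uniformly along the curve. For identically distributed components,
Biau and Mason \cite[Lemma~2]{BM13} expand to second order near the
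mean, and handle the remaining event by H\"older's inequality and a
two-sided deviation theorem. Both arguments use moments of the
components beyond the fourth.

\textbf{Variance bounds} are more direct. The inequality $1-\EE(w)/m
\leq \var{w^2}/(2m^4)$ holds without any independence; see \cite{LB17}
and \cite[Example~4]{GSR17}. It has the right order in $n$ but loses a
factor of four, and the variance alone can give no more
(Remark~\ref{rem:variance}).

\textbf{In this paper}, we observe that the factor of four is lost
only on the event $\{w<b\}$. This is a lower deviation of a sum of
nonnegative terms, so it is exponentially unlikely even when the
components have heavy tails. The bound of Eklund and Hauberg follows
at once (Proposition~\ref{prop:lengths}), without their intermediate
asymptotic formula, and uniformity along the curve is automatic.

The ingredients are known, and our contribution is to combine
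them. The identity in Eq.~\ref{eq:square} is the square root case of
the remainder formula of Liao and Berg \cite{LB17}, and comparisons
between $w-m$ and $w^2-m^2$ are routine in the study of thin shells,
see for instance \cite[Sec.~2]{BCG17}. Setting aside a rare event is
also the strategy of \cite{BM13}. Lemma~\ref{lemma:tail} is a case of
an inequality of Maurer \cite{M03}, and we include its standard proof.
No step of the argument relies on a cited result.

We first recall the two notions of length (Sec.~\ref{sec:metrics}),
then prove the bound (Sec.~\ref{sec:bound}), and finally illustrate
the method on Gaussian processes (Sec.~\ref{sec:gaussian}).

\section{Random Riemannian metrics} \label{sec:metrics}

Let $Z \subseteq \RR^d$ be open and let $f:Z \to \RR^n$ be a jointly
measurable stochastic process. Following \cite{EH19}, we take $f$ to
be either a \emph{stochastic immersion}, meaning that its sample paths
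are smooth immersions, or \emph{mean square smooth}, in which case
derivatives are understood in mean square. Its Jacobian $J_f$ gives
the random pullback metric $M=J_f^TJ_f$.

\begin{definition}
  If $\EE(M)$ is finite, smooth and positive definite on $Z$, it is
  called the expected metric of $f$.
\end{definition}

A smooth curve $c:[0,1] \to Z$ has the random image $\phi=f \circ c$,
whose speed $w(t)=\|\phi'(t)\|$ satisfies
$w(t)^2=c'(t)^TM_{c(t)}c'(t)$. The length of $c$ in the expected
metric and the expected length of $c$ are therefore
\begin{align} \label{eq:lengths}
  L=\int_0^1 \sqrt{\EE(w(t)^2)} \dif{t}
  \qquad \text{and} \qquad
  l=\int_0^1 \EE(w(t)) \dif{t},
\end{align}
the latter by Tonelli's theorem. These two formulas are all that we
use from the geometry.

\section{Expected length in high dimension} \label{sec:bound}

\subsection{Expected norm of a random vector}

We begin with an estimate that holds for any nonnegative random
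variable.

\begin{lemma} \label{lemma:square}
  Let $w \geq 0$ be a random variable with $\EE(w^4)<\infty$, put
  $m=\sqrt{\EE(w^2)}$ and let $0<b \leq m$. Then
  \begin{align*}
    0 \leq 1-\frac{\EE(w)}{m} \leq
    \frac{\var{w^2}}{8b^4}+\frac{1}{2}\PP(w<b).
  \end{align*}
\end{lemma}

\begin{proof}
  Since $\EE(w^2/m^2)=1$, we have
  \begin{align} \label{eq:square}
    1-\frac{\EE(w)}{m}=\frac{1}{2}\,\EE\big((1-w/m)^2\big) \geq 0.
  \end{align}
  If $w<b$, then $(1-w/m)^2 \leq 1$. If $w \geq b$, then
  \begin{align*}
    (1-w/m)^2=\frac{(w^2-m^2)^2}{m^2(w+m)^2} \leq \frac{(w^2-m^2)^2}{4b^4}.
  \end{align*}
  Inserting these two bounds in Eq.~\ref{eq:square} gives the claim.
\end{proof}

\subsection{Vectors with independent components}

For a normalized vector with independent components, the probability
in Lemma~\ref{lemma:square} is negligible.

\begin{lemma}[Maurer] \label{lemma:tail}
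  Let $X_1,\dots,X_n$ be independent with $\EE(X_i^4) \leq C$ and put
  $w=\|(X_1,\dots,X_n)\|/\sqrt{n}$. If $b,\delta>0$ and $\EE(w^2) \geq
  b^2+\delta$, then
  \begin{align*}
    \PP(w<b) \leq e^{-n\delta^2/(2C)}.
  \end{align*}
\end{lemma}

\begin{proof}
  Let $\lambda=\delta/C$. Since $e^{-x} \leq 1-x+x^2/2$ for $x \geq 0$,
  \begin{align*}
    \EE\big(e^{-\lambda X_i^2}\big) \leq 1-\lambda\EE(X_i^2)+\lambda^2C/2
    \leq e^{-\lambda\EE(X_i^2)+\lambda^2C/2}.
  \end{align*}
  By Markov's inequality and independence,
  \[
    \PP(w<b) \leq e^{\lambda nb^2}\prod_{i=1}^n\EE\big(e^{-\lambda X_i^2}\big)
    \leq e^{-n\lambda\delta+n\lambda^2C/2}=e^{-n\delta^2/(2C)}. \qedhere
  \]
\end{proof}

\subsection{Expected length of curves} \label{sec:curves}

Let $f_1,f_2,\dots$ be real stochastic processes on $[0,1]$ such that
the random curves
\begin{align*}
  \phi_n=(f_1,\dots,f_n)/\sqrt{n}
\end{align*}
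have the regularity of Sec.~\ref{sec:metrics}. Let $L_n$ and $l_n$ be
the lengths in Eq.~\ref{eq:lengths} for the speed
$w_n(t)=\|\phi_n'(t)\|$, and write
\begin{align*}
  m_n(t)=\sqrt{\EE(w_n(t)^2)}, \qquad
  \Sigma_n(t)=\sqrt{n\var{w_n(t)^2}}, \qquad
  \Sigma=\sup_{n,t}\Sigma_n(t).
\end{align*}
We make two assumptions:
\begin{itemize}
  \item \textbf{Independence:} for each $t$, the variables
    $f_1'(t),f_2'(t),\dots$ are independent.
  \item \textbf{Fourth moments:} there is a constant $C$ with
    $\EE(f_i'(t)^4) \leq C$ for all $i$ and $t$.
\end{itemize}
They imply $m_n(t)^4 \leq C$ and $\Sigma^2 \leq C$, so all the
quantities above are finite. This is the setting of
\cite[Proposition~4.6]{EH19}, except that uniform bounds on the
moments of every order are assumed there.

\begin{proposition} \label{prop:lengths}
  Let $A>\Sigma$ and $0<b<\inf_{n,t}m_n(t)$. Then, for all
  sufficiently large $n$,
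  \begin{align*}
    0 \leq \frac{L_n-l_n}{L_n} \leq \frac{A^2}{8nb^4}.
  \end{align*}
\end{proposition}

\begin{proof}
  Put $\delta=\inf_{n,t}m_n(t)^2-b^2>0$. By Lemmas~\ref{lemma:square}
  and~\ref{lemma:tail}, for all $n$ and $t$,
  \begin{align*}
    0 \leq m_n(t)-\EE(w_n(t)) \leq \varepsilon_n\, m_n(t),
    \qquad \text{where} \quad
    \varepsilon_n=\frac{\Sigma^2}{8nb^4}+\frac{1}{2}e^{-n\delta^2/(2C)}.
  \end{align*}
  Integration over $t$ gives $0 \leq L_n-l_n \leq \varepsilon_nL_n$.
  Finally, $8nb^4\varepsilon_n \to \Sigma^2<A^2$ as $n \to \infty$.
\end{proof}

This completes the proof of the main result. The rest of the paper
comments on it.

\begin{remark}
  The estimate $(L_n-l_n)/L_n \leq \varepsilon_n$ holds in every
  dimension. Since $\frac{1}{2}e^{-x} \leq x^{-2}$ for $x>0$, the
  conclusion of Proposition~\ref{prop:lengths} is valid as soon as
  \begin{align*}
    n \geq \frac{32\,C^2b^4}{\delta^4(A^2-\Sigma^2)}.
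  \end{align*}
\end{remark}

\begin{remark} \label{rem:variance}
  Any proof has to use more than the mean and variance of $w^2$.
  Indeed, let $w^2$ equal $0$ with probability $1/(n+1)$ and $(n+1)/n$
  otherwise. Then $m=1$ and $n\var{w^2}=1$, whereas
  $1-\EE(w)=1-\sqrt{n/(n+1)}$ is asymptotic to $1/(2n)$. The role of
  Lemma~\ref{lemma:tail} is to exclude such behavior.
\end{remark}

\begin{example}
  Eq.~\ref{eq:square} also shows that the constant $1/8$ is optimal.
  Fix $0<\eta<1$ and let $f_i(t)=tX_i$, where the $X_i$ are
  independent and take the two values $\sqrt{1 \pm \eta}$ with equal
  probability. Then $w_n$ does not depend on $t$, and $m_n=1$,
  $\Sigma_n=\eta$ and $w_n \leq \sqrt{1+\eta}$. Hence, for every $n$,
  \begin{align*}
    \frac{L_n-l_n}{L_n}
    =\frac{1}{2}\,\EE\left(\frac{(w_n^2-1)^2}{(w_n+1)^2}\right)
    \geq \frac{\eta^2}{8n(1+\eta)}.
  \end{align*}
  Any $A>\eta$ and $0<b<1$ are admissible, so a constant that replaces
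  $1/8$ in Proposition~\ref{prop:lengths} is at least $1/(8+8\eta)$.
  Now let $\eta \to 0$.
\end{example}

\section{Gaussian processes} \label{sec:gaussian}

The two lemmas apply at one point of the curve at a time, so the level
$b$ may be adapted to the point. For Gaussian processes this removes
all constants of the model from the estimate.

\begin{example}
  Let $f:Z \to \RR^n$ be as in Sec.~\ref{sec:metrics}, with components
  that are independent Gaussian processes sharing one kernel. The
  posterior of a Gaussian process latent variable model \cite{L05}
  with analytic kernel is of this kind. We claim that for every smooth
  curve $c$ and every $0<\theta<1$,
  \begin{align} \label{eq:gaussian}
    0 \leq L-l \leq
    \left(\frac{1}{4n\theta^4}+\frac{1}{2}e^{-n(1-\theta^2)^2/6}\right)L.
  \end{align}
  The order $1/n$ is known in this setting \cite{EH19, PEEH22}.

  The claim is invariant under scaling, so we may work with the speed
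  $w=\|(f \circ c)'(t)\|/\sqrt{n}$ at a fixed $t$. The vector $(f
  \circ c)'(t)$ is Gaussian and its covariance is a multiple of the
  identity. After a rotation that takes its mean to a multiple of
  $(1,\dots,1)$, its components $X_i$ are independent with a common
  law $\mathcal{N}(a,s^2)$. Thus $m^2=a^2+s^2$ and
  \begin{align*}
    \EE(X_i^4)=a^4+6a^2s^2+3s^4 \leq 3m^4, \qquad \var{w^2} \leq 2m^4/n.
  \end{align*}
  If $m>0$, Lemmas~\ref{lemma:square} and~\ref{lemma:tail} with
  $b=\theta m$, $\delta=(1-\theta^2)m^2$ and $C=3m^4$ give
  Eq.~\ref{eq:gaussian} with $m$ and $\EE(w)$ in place of $L$ and $l$.
  If $m=0$, the same holds trivially. It remains to integrate over
  $t$.
\end{example}

\section{Concluding remarks}

The relative gap between root mean square speed and expected speed is
exactly half of a mean square. It is governed by the variance of the
squared speed, with the optimal constant, unless the speed is
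unusually small, and independence makes that exponentially unlikely.
Large speeds never need separate treatment. This is why the bound of
Eklund and Hauberg requires no moments beyond the fourth, which are
already needed to define the constant $A$.

\end{document}
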